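\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\mathrm I_d}
\newcommand{\dd}{\mathrm d}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}

\title{Sampling Semi-Log-Convex Measures via F\"ollmer Drift:\\
Optimal Query, Training and Storage Exponents in High Dimension}
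\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampling from an unnormalized density on $\R^d$ under two conditions. The Hessian of the potential is at most $\beta\Id$, where $\beta\ge1$, and the log density ratio to the standard Gaussian is at most $D$ outside a set of target mass $\eta$. No log-concavity, isoperimetric inequality or mixture structure is assumed. Resampling from Gaussian proposals costs about $e^{D}$ density evaluations on this class. For fixed $\beta$, fixed total variation error larger than $\eta$, and $\log d=o(D)$, we give a gradient-free sampler whose cost is $\exp\{(\beta/(1+\sqrt\beta)^2+o(1))D\}$. More generally, after $e^{s}$ training evaluations, and with $e^{s-q}$ stored bits, each new sample costs $e^{q}$ evaluations, where $s\ge q$ are proportional to $D$, factors $e^{o(D)}$ are omitted, and
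\[
(1+1/\beta)\,q+2\sqrt{sq/\beta}=D .
\]
When also $d\ge D^3$, all these exponents are optimal in the worst case over the class, even among algorithms that query derivatives. The upper bounds follow from a small-set expansion inequality for random walk Metropolis, which we prove by rescaling the F\"ollmer drift of a conditioned measure.
\end{abstract}

\noindent\textbf{Keywords.} Sampling, F\"ollmer drift, semi-log-convexity, warm start, query complexity

\noindent\textbf{AMS subject classifications.} 65C05, 60J22, 68Q17

\section{Introduction}
Bayesian computation and statistical physics require samples from densities that are known only up to a constant. When the density has many modes, local Markov chain Monte Carlo (MCMC) methods can be trapped for a very long time. A common response is to start from a Gaussian reference and move its mass to the target by reweighting, tempering or a flow. An increasingly common second step is to spend many density evaluations once, on training, so that later samples are cheap \cite{Gabrie}.

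The F\"ollmer flow sampler of Ding, Jiao, Lu, Yang and Yuan \cite{Ding} illustrates both steps. It treats semi-log-convex targets and estimates its velocity from Gaussian samples weighted by the density ratio $r$. Because this is expensive, the authors propose two ways to reuse its output: as a warm start for MCMC, and as training data for a one-step generator. Their error analysis requires $r$ and $\nabla r$ to be Lipschitz and $r$ to be bounded below, and its constants depend on these bounds. It leaves open how the cost must grow when the modes move away from the reference, and how much of that cost can be paid in advance.

The natural benchmark is importance sampling. If $\log r$ is typically of size $D$ under the target, it needs about $e^D$ evaluations \cite{CD,BP}. We show that semi-log-convexity alone reduces this cost to a fractional power. In high dimension we determine that power, and we determine how it decreases with training and storage.

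\subsection*{Contributions}
Consider $\beta$-semi-log-convex targets for which $\log r\le D$ outside a set of mass $\eta$. In the following summary $\beta\ge1$ and the error $\varepsilon\in(\eta,1)$ are fixed, $D\to\infty$ and $\log d=o(D)$.
\begin{itemize}
\item Without training, $e^{(\theta_\beta+o(1))D}$ evaluations suffice, where $\theta_\beta=\beta/(1+\sqrt\beta)^2<1$. No algorithm has a smaller worst-case exponent when $d\ge D^3$.
\item For $d\ge D^3$ we find the entire region of achievable exponents of training cost, storage and cost per sample (Corollary~\ref{cor:region}). A warm-started Metropolis chain attains the optimal training and storage exponents simultaneously.
\item For $d\ge D^4$, a cost per sample of $d^A$, with $A$ any sufficiently large constant, requires $\exp\Theta(D^2/\log d)$ training evaluations and stored bits, and this is enough (Corollary~\ref{cor:poly}). The lower bounds cover one-step generators of any architecture.
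\item We prove an expansion inequality for semi-log-convex measures that dominate half of a Gaussian (Theorem~\ref{thm:exp}). It bounds the barrier around a set in terms of the mass of the set and the size of the density ratio on it.
\end{itemize}
The underlying bounds, Theorems~\ref{thm:upper} and~\ref{thm:lower}, are non-asymptotic.

\subsection*{Related work}
Huang et al.\ \cite{SFS} introduced the Schr\"odinger--F\"ollmer sampler, and Wang and Zhang \cite{WZ} bounded its total variation error in terms of the step size and the Monte Carlo sample size. Chatterjee and Diaconis \cite{CD} identified the sample size of importance sampling. Block and Polyanskiy \cite{BP} studied the cost of selecting one of many independent proposals. Ge, Lee and Risteski \cite{GLR} analyzed tempering for mixtures of translates of one strongly log-concave density. They also proved an exponential query lower bound by hiding a mode, an idea that our lower bound uses. He and Zhang \cite{HZ} determined the query complexity of smooth targets with bounded second moment, up to a constant factor in an exponent proportional to $d$. Our exponents depend on $D$ and $\beta$ only.

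Koehler, Lee and Vuong \cite{KLV} and Huang, Mohanty, Rajaraman and Wu \cite{HMRW} showed that chains started from stored samples can handle multimodal targets. They assume that target samples are given, together with a higher-order spectral gap or a decomposition into well-mixing components. Our generator is of this type, but we must produce the samples and prove the expansion property.

The closest mathematical precedent is the work of Eldan and Lee \cite{EL}, refined by Lehec \cite{Lehec16}. They combine a rescaled F\"ollmer drift, Girsanov's theorem and semi-log-convexity to prove anti-concentration of $\log r$. We borrow this perturbation. We apply it to the measure conditioned on an arbitrary set, which need not be semi-log-convex, and use the whole range of scalings as a family of canonical paths \cite{DS}. Mixing a density with a reference is Hesterberg's defensive device \cite{Hes}. Our refresh move is a form of two-level tempering or regeneration \cite{MP,BK}. That small sets may expand faster than large ones is the theme of \cite{LK}.

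\subsection*{Organization}
The rest of this section fixes notation and assumptions. Section~\ref{sec:exp} states the expansion inequality, Section~\ref{sec:scheme} describes the sampler, and Section~\ref{sec:error} gives its error and its optimality. Section~\ref{sec:ex} contains examples. The proofs of the three theorems occupy Appendices~\ref{app:exp}, \ref{app:upper} and~\ref{app:lower}.

\subsection{Notations}
We write $\gamma$ for the standard Gaussian measure on $\R^d$ and $\varphi$ for its density. Other measures share a symbol with their Lebesgue densities, and $\mu(g)=\int g\,\dd\mu$. For a signed measure $\mu$, let $\mu_+$ be its positive part and let $\|\mu\|_G=|\mu|(G)$. For probability measures, $\|\mu-\nu\|_\TV=\sup_E|\mu(E)-\nu(E)|$. The target is $\nu$, and $r=\dd\nu/\dd\gamma$. A \emph{query} at $x$ returns $p(x)=Z\nu(x)$, where $Z>0$ is unknown. Logarithms are natural, and $C$ is a universal constant unless stated otherwise.

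\subsection{Preliminaries}
\begin{definition}[$\beta$-semi-log-convex, cf.\ \cite{EL,Ding}]
A probability measure $e^{-U(x)}\dd x$ with $U\in C^2(\R^d)$ is $\beta$-semi-log-convex if $\nabla^2U\preceq\beta\Id$ everywhere.
\end{definition}
Sums of log-convex functions are log-convex, so finite mixtures preserve this property. We work under two conditions.
\begin{condition}\label{c1}
The target $\nu$ is $\beta$-semi-log-convex for a given $\beta\ge1$.
\end{condition}
\begin{condition}\label{c2}
The target satisfies $\nu(\log r>D)\le\eta$.
\end{condition}
Let $\cT(d,\beta,D,\eta)$ be the class of targets that satisfy both. When $\log r$ is concentrated under $\nu$, one can take $D$ close to $\mathrm{KL}(\nu\|\gamma)$.
\begin{remark}[Preconditioning]
An affine change of variables covers any nondegenerate reference $N(\mu,\Sigma)$. Condition~\ref{c1} then reads $\nabla^2U\preceq\beta\Sigma^{-1}$.
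\end{remark}
\begin{definition}[Two-stage sampler]
An $(S,B,Q)$-sampler consists of two randomized procedures. The \emph{training stage} makes at most $S$ queries and stores a string of $B$ bits. The \emph{generator} reads the string, makes at most $Q$ queries, and returns a point, using fresh randomness on every call. Let $\hat\nu$ be the law of that point given the string. The \emph{error} is $\E\|\hat\nu-\nu\|_\TV$. Both procedures may depend on the parameters of the class, and may use exact real arithmetic.
\end{definition}
The Monte Carlo F\"ollmer flow has $S=B=0$. A one-step neural generator with finite-precision weights has $Q=0$. Warm-started MCMC uses all three resources.

\section{F\"ollmer drift and small-set expansion}\label{sec:exp}
All our exponents are determined by
\begin{equation}\label{eq:F}
F_\beta(s,q):=\Big(1+\frac1\beta\Big)q+2\sqrt{\frac{sq}{\beta}} .
\end{equation}
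Given $D>0$ and $K\ge0$, let $q_K>0$ be the unique solution of $F_\beta(K+q_K,q_K)=D$. Since $F_\beta$ increases in both arguments, $q_K$ decreases and $K+q_K$ increases with $K$. Also $q_0=\theta_\beta D$.

For a $\beta$-semi-log-convex measure $\pi$, let $R$ be the random walk Metropolis kernel. It proposes $y\sim N(x,(\beta d)^{-1}\Id)$ and accepts with probability $\min\{1,\pi(y)/\pi(x)\}$. Its Dirichlet form is
\[
\cE_R(g)=\frac12\iint (g(y)-g(x))^2\,\pi(\dd x)R(x,\dd y).
\]
\begin{theorem}[Expansion]\label{thm:exp}
Let $\beta,D,\ell\ge1$, and let $\pi$ be $\beta$-semi-log-convex with $\pi\ge\gamma/2$. Let $A\subset\{\log(\dd\pi/\dd\gamma)\le D\}$ be a Borel set with $\pi(A)=e^{-K}>0$. Suppose that a Borel function $g:\R^d\to[0,1]$ satisfies
\[
g=1\text{ on }A,\qquad \gamma(g)\le\tfrac14,\qquad \pi(g)\le\tfrac14e^{\ell}\pi(A).
\]
Then
\[
\cE_R(g)\ge\frac{\pi(A)}{C\beta d\,(K+D+\ell)\,\Psi(K)},\qquad \Psi(K):=\exp\big(q_K+12\sqrt{\ell q_K}\big).
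\]
\end{theorem}
\begin{remark}
Informally, a region of mass $e^{-K}$ on which the log density ratio is at most $D$ cannot hold the chain much longer than $e^{q_K}$ steps. Runs of length $e^{q_K}$ therefore need only about $e^{K}$ starting points. This is the source of the storage exponent $K=s-q$.
\end{remark}

\section{Numerical scheme}\label{sec:scheme}
\subsection{Transition kernel}
A lower bound on the density ratio, which is an assumption in \cite{Ding}, can be created by adding Gaussian mass. For $\lambda>0$ put
\begin{equation}\label{eq:pi}
\alpha=\frac{Z}{Z+\lambda},\qquad \pi=\alpha\nu+(1-\alpha)\gamma\ \propto\ p+\lambda\varphi,\qquad w=\frac{p}{p+\lambda\varphi}.
\end{equation}
Then $w\pi=\alpha\nu$ and $(1-w)\pi=(1-\alpha)\gamma$. Under Condition~\ref{c1} the measure $\pi$ is $\beta$-semi-log-convex, and $\pi\ge\gamma/2$ whenever $\lambda\ge Z$. We use the kernel
\begin{equation}\label{eq:P}
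P(x,\cdot)=\tfrac12\delta_x+\tfrac14R(x,\cdot)+\tfrac14\big[w(x)\delta_x+(1-w(x))\gamma\big].
\end{equation}
One step needs at most one new query and does not involve $Z$. The kernel is $\pi$-reversible with spectrum in $[0,1]$, and its Dirichlet form is
\begin{equation}\label{eq:dir}
\cE(g)=\tfrac14\cE_R(g)+\tfrac{1-\alpha}{4}\Var_\gamma(g).
\end{equation}

\subsection{Training and generation}
The inputs are $\beta$, $s\ge q\ge1$ and $\varepsilon\in(0,1)$. Let $\ell=C_0\log(2\beta ds/\varepsilon)$ and $\tau=e^{-\ell}$, where $C_0$ is a large universal constant. With $\ell$ now fixed, replace $s,q$ by $\max(s,\ell),\max(q,\ell)$, and set
\begin{gather*}
D=F_\beta(s,q),\qquad H=11\beta(d+D+\ell),\qquad \lambda_0=\frac{p(0)e^{H}}{\beta^{d/2}\varphi(0)},\qquad m=\lceil\tau^{-2}\rceil,\\
n=\lceil\tau^{-7}e^{s+12\sqrt{\ell s}}\rceil,\qquad T=\lceil\tau^{-4}e^{q+12\sqrt{\ell q}}\rceil,\qquad M=\lceil\tau^{-2}e^{s-q}\rceil,\qquad R_*=\sqrt d\,n/\tau .
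\end{gather*}
A \emph{batch} consists of $m$ independent trajectories $X_0,\dots,X_{n-1}$ of $P$ with $X_0\sim\gamma$. Its empirical measure, over all $mn$ states, is denoted by $\hat\mu$.

\begin{algorithm}[ht]
\caption{Training}\label{alg:train}
\begin{algorithmic}
\FOR{$j=0,1,\dots,\lceil2H\rceil$}
\STATE Run a batch with $\lambda=2^{-j}\lambda_0$. Leave the loop if $\hat\mu(w)\ge\varepsilon/16$.
\ENDFOR
\STATE Run a new batch with the last $\lambda$, and draw $M$ independent points from $\hat\mu$.
\STATE Replace points of norm above $R_*$ by $0$. Round all points to the grid $\frac{\tau}{TR_*}\mathbb Z^d$.
\ENSURE The last index $j$ and the $M$ rounded points.
\end{algorithmic}
\end{algorithm}
\begin{algorithm}[ht]
\caption{Generation of one sample}\label{alg:gen}
\begin{algorithmic}
\STATE Query $p(0)$ and recover $\lambda=2^{-j}\lambda_0$.
\FOR{$\lceil1/\tau\rceil$ attempts}
\STATE Choose a stored point and a time $t\in\{0,\dots,T-1\}$, uniformly and independently.
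\STATE Run $t$ steps of $P$ from that point to reach $y$. With probability $w(y)$, return $y$.
\ENDFOR
\STATE Return $0$.
\end{algorithmic}
\end{algorithm}

\section{Error analysis}\label{sec:error}
The upper bound holds in every dimension. Its proof is in Appendix~\ref{app:upper}.
\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Condition~\ref{c1} holds. Let $s\ge q\ge1$, $\varepsilon\in(0,1)$ and $\ell=C_0\log(2\beta ds/\varepsilon)$. Algorithms~\ref{alg:train} and~\ref{alg:gen} form an $(S,B,Q)$-sampler with
\[
\log S\le(\sqrt s+7\sqrt\ell)^2,\qquad \log B\le s-q+3\ell,\qquad \log Q\le(\sqrt q+7\sqrt\ell)^2,
\]
and
\[
\E\|\hat\nu-\nu\|_\TV\le\nu\big(\log r>F_\beta(s,q)\big)+\varepsilon .
\]
\end{theorem}
The same function $F_\beta$ constrains every sampler when the dimension is large. This is proved in Appendix~\ref{app:lower}.
\begin{theorem}[Lower bound]\label{thm:lower}
For $\eta,\varepsilon\in(0,1)$ there is $C_1=C_1(\eta,\varepsilon)$ with the following property. Let
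\[
\beta\ge1,\qquad s\ge q\ge1,\qquad d\ge16\beta s^2,\qquad D\ge F_\beta\big(s,(\sqrt q+C_1)^2\big).
\]
If an $(S,B,Q)$-sampler has error at most $\varepsilon$ on all of $\cT(d,\beta,D,\eta)$, and $Q+1\le e^q/(C_1\sqrt\beta)$, then
\[
S\ge e^s/C_1\qquad\text{and}\qquad B\ge e^{s-q}.
\]
The first bound holds even with unlimited storage, and the second even with unlimited training. Both hold if a query returns all derivatives of $p$ as well.
\end{theorem}

For the two corollaries, fix $\beta\ge1$ and $0<\eta<\varepsilon<1$. Let $D\to\infty$, with $d=d(D)$ satisfying $\log d=o(D)$. Call $(x_S,x_B,x_Q)\in[0,\infty)^3$ \emph{achievable} if there are samplers with error at most $\varepsilon$ on $\cT(d,\beta,D,\eta)$ and
\[
S\le e^{(x_S+o(1))D},\qquad B\le e^{(x_B+o(1))D},\qquad Q\le e^{(x_Q+o(1))D}.
\]
\begin{corollary}[Optimal exponents]\label{cor:region}
Suppose $d\ge D^3$, and put $s_*(x)=(\beta-(\beta+1)x)^2/(4\beta x)$. A triple is achievable if and only if either $x_Q\ge\theta_\beta$, or
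\[
0<x_Q<\theta_\beta,\qquad x_S\ge s_*(x_Q),\qquad x_B\ge s_*(x_Q)-x_Q .
\]
In particular, the worst-case cost of a sample without training is $e^{(\theta_\beta+o(1))D}$. Achievability does not need $d\ge D^3$.
\end{corollary}
\begin{proof}
For $0<x\le\theta_\beta$ we have $F_\beta(s_*(x),x)=1$ and $s_*(x)\ge x$, with equality only at $\theta_\beta$. Apply Theorem~\ref{thm:upper} with $q=xD$, $s=s_*(x)D$ and accuracy $\varepsilon-\eta$, so that $\ell=o(D)$. When $x=\theta_\beta$ the generator can run the training stage itself, and convexity of total variation gives a sampler with $S=B=0$.

Conversely, let $x_Q<x<\theta_\beta$ and $x<y<s_*(x)$. For large $D$, Theorem~\ref{thm:lower} applies with $q=xD$ and $s=yD$. Hence $x_S\ge y$ and $x_B\ge y-x$. Let $y\uparrow s_*(x)$ and then $x\downarrow x_Q$, noting that $s_*(0+)=\infty$.
\end{proof}
\begin{corollary}[Polynomial cost per sample]\label{cor:poly}
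Suppose $d\ge D^4$. For each fixed $A>0$, error at most $\varepsilon$ on $\cT(d,\beta,D,\eta)$ with $Q\le d^A$ requires $S,B\ge\exp\Omega(D^2/\log d)$. If $A$ exceeds a universal constant, then $S,B\le\exp\mathcal O(D^2/\log d)$ suffice.
\end{corollary}
\begin{proof}
In Theorem~\ref{thm:lower} take $q=(A+1)\log d$ and solve $F_\beta(s,(\sqrt q+C_1)^2)=D$ for $s$. Then $s\sim\beta D^2/(4q)$, so $s\ge q$ and $16\beta s^2\le d$ for large $D$. In Theorem~\ref{thm:upper} take $q=\log d$, accuracy $\varepsilon-\eta$, and solve $F_\beta(s,q)=D$. Again $s\sim\beta D^2/(4q)$, and $\ell\le2C_0\log d$ for large $D$.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection*{Gaussian mixture distributions}
Let $\nu$ be a finite mixture of unknown components $\nu_i=N(\mu_i,\Sigma_i)$. Assume $\beta^{-1}\Id\preceq\Sigma_i\preceq b\Id$ with $\beta,b\ge1$, and $\mathrm{KL}(\nu_i\|\gamma)\le h$ for all $i$. Condition~\ref{c1} holds. Put $r_i=\dd\nu_i/\dd\gamma$. Under $\nu_i$, the variable $\log r_i$ has mean at most $h$ and variance
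\[
\mu_i^\top\Sigma_i\mu_i+\tfrac12\operatorname{tr}(\Sigma_i-\Id)^2\le2b^2h,
\]
because $(x-1)^2/2\le b^2(x-1-\log x)$ on $(0,b]$. Moreover $\nu_i(r/r_i)=1$. By the inequalities of Chebyshev and Markov, Condition~\ref{c2} holds with $D=h+2b\sqrt{h/\eta}+\log(2/\eta)$. For fixed $\beta,b$ and accuracy, and $\log d=o(h)$, a sample thus costs at most $e^{(\theta_\beta+o(1))h}$ queries. The number of components and their weights play no role. We do not claim a matching lower bound for this subclass.

\subsection*{The effect of training}
Table~\ref{tab} evaluates Corollary~\ref{cor:region}. No training budget of the form $e^{\mathcal O(D)}$ brings the exponent per sample to zero.
\begin{table}[ht]
\centering
\caption{Optimal exponent $x_Q$, to three decimals. Resampling from Gaussian proposals has exponent $1$.}\label{tab}
\begin{tabular}{lccc}
\toprule
 & no training & $S=e^{D}$ & $S=e^{10D}$\\
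\midrule
$\beta=1$ & 0.250 & 0.134 & 0.023\\
$\beta=4$ & 0.444 & 0.336 & 0.081\\
$\beta=9$ & 0.563 & 0.483 & 0.154\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
A one-sided Hessian bound lowers the exponential cost of sampling from a Gaussian reference by the factor $\beta/(1+\sqrt\beta)^2$ in the exponent. In the regime of Corollary~\ref{cor:region}, the curve $F_\beta(s,q)=D$ describes all further gains from training, and no trained generator has better worst-case exponents than stored warm starts. The lower bound uses high dimension and potentials with large negative curvature. We have not determined the optimal exponents when $d$ is comparable to $D$, or when the Hessian is also bounded below by a fixed constant.

\appendix
\section{Derivation of the expansion inequality}\label{app:exp}
\subsection{Local moves}
The first lemma is the close coupling argument of \cite{ALPW}. Put $\sigma=(\beta d)^{-1/2}$ and $\Gamma(x)=\int(g(y)-g(x))^2R(x,\dd y)$, so that $\pi(\Gamma)=2\cE_R(g)$.
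\begin{lemma}\label{lem:local}
Let $\pi$ be $\beta$-semi-log-convex. The kernel $R$ accepts with probability at least $0.3$ at every point. If $|x-y|\le\sigma/2$, then $|g(x)-g(y)|\le10(\Gamma(x)^{1/2}+\Gamma(y)^{1/2})$.
\end{lemma}
\begin{proof}
We have $\pi(x+\sigma z)/\pi(x)\ge\exp(\sigma\langle\nabla\log\pi(x),z\rangle-|z|^2/(2d))$. By the symmetry $z\mapsto-z$ and Jensen's inequality, the acceptance probability is at least $\frac12e^{-1/2}>0.3$.

Assume $\pi(x)\ge\pi(y)$. Any proposed point is then at least as likely to be accepted from $y$ as from $x$. The two proposal laws are within $0.4|x-y|/\sigma\le0.2$ in total variation. Hence $R(x,\cdot)$ and $R(y,\cdot)$ dominate a common measure of mass $0.1$. Integrate $|g(x)-g(y)|\le|g(z)-g(x)|+|g(z)-g(y)|$ against it and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{F\"ollmer drift}
We use the following form of F\"ollmer's theorem \cite{Follmer}; see \cite[Theorem~2 and its proof]{Lehec13}. Let $\rho\ge0$ be bounded and Borel, with $\gamma(\rho)=1$. On a filtered probability space there are a Brownian motion $W$ and a progressively measurable process $v$ such that, with
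\[
Y=\int_0^1v_t\,\dd t,\qquad \cI=\int_0^1|v_t|^2\,\dd t,\qquad X=W_1+Y,
\]
we have
\begin{equation}\label{eq:follmer}
X\sim\rho\gamma,\qquad \log\rho(X)=\int_0^1\langle v_t,\dd W_t\rangle+\frac\cI2,\qquad \E\,\cI=2\gamma(\rho\log\rho).
\end{equation}
The space is Wiener space tilted by $\rho(\omega_1)$. The density martingale stays positive under the tilted measure, even if $\rho$ has zeros, and the middle identity is It\^o's formula for its logarithm.

As in \cite{EL}, we rescale the drift. For $\delta\in\R$ define
\[
X^\delta=X-\delta Y,\qquad b_\delta=(1-\delta)\int_0^1\langle v_t,\dd W_t\rangle+\frac{(1-\delta)^2}2\cI .
\]
For every Borel $\psi\ge0$,
\begin{equation}\label{eq:girs}
\E\big[\psi(X^\delta)e^{-b_\delta}\big]\le\gamma(\psi).
\end{equation}
Indeed, stop $v$ when its energy reaches $k$. Girsanov's theorem gives equality for the stopped drift. On $\{\cI<k\}$ the stopping changes nothing, so \eqref{eq:girs} follows by monotone convergence.

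\subsection{Proof of Theorem~\ref{thm:exp}}
Write $f=\log(\dd\pi/\dd\gamma)$, $L=K+D$ and $q=q_K$. The definition of $q_K$ gives $\sqrt L=\sqrt{K+q}+\sqrt{q/\beta}$, and therefore
\begin{equation}\label{eq:qL}
D=(1-1/\beta)q+2\sqrt{Lq/\beta}.
\end{equation}
Apply \eqref{eq:follmer} to $\rho=e^{K+f}\mathbf 1_A\le e^L$. Then $X\sim\pi(\cdot\,|A)$ and $\E\,\cI\le2L$, so $\PP(\cI\le8L)\ge3/4$.

\subsubsection*{Densities along the paths}
By \eqref{eq:follmer},
\begin{equation}\label{eq:b}
b_\delta=(1-\delta)(K+f(X))-\tfrac12\delta(1-\delta)\cI .
\end{equation}
Put $a_\delta=b_\delta-f(X^\delta)$. Since $\nabla^2f\succeq-(\beta-1)\Id$ and $|Y|^2\le\cI$, Taylor's theorem gives, for all real $\delta$,
\begin{equation}\label{eq:a}
a_\delta\le K+\delta\xi+\tfrac12\beta\delta^2\cI,\qquad \xi:=\langle\nabla f(X),Y\rangle-K-f(X)-\tfrac12\cI .
\end{equation}
Applying \eqref{eq:girs} to $\psi e^f$ yields
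\begin{equation}\label{eq:girs2}
\E\big[\psi(X^\delta)e^{-a_\delta}\big]\le\pi(\psi).
\end{equation}
Because $\gamma\le2\pi$, the bounds \eqref{eq:girs} and \eqref{eq:girs2} imply, for every real $h$,
\begin{equation}\label{eq:cong}
\E\big[\psi(X^\delta);\ \min(a_\delta,b_\delta)\le h\big]\le3e^h\pi(\psi).
\end{equation}
We have no concentration bound for $\xi$, since conditioning on $A$ destroys semi-log-convexity. Instead we let $\xi$ choose the direction of the path. With $\xi_0=4\sqrt{\beta L\ell}$, set
\[
\Omega_+=\{\cI\le8L,\ \xi\le\xi_0\},\qquad \Omega_-=\{\cI\le8L,\ \xi>\xi_0\},\qquad \delta_+=1,\qquad \delta_-=-\sqrt{\ell/(4\beta L)} .
\]
We claim that on $\Omega_\pm$, for all $\delta$ between $0$ and $\delta_\pm$,
\begin{equation}\label{eq:claim}
\min(a_\delta,b_\delta)\le K+q+12\sqrt{\ell q}.
\end{equation}

\subsubsection*{Backward paths}
On $\Omega_-$ and for $\delta\le0$, \eqref{eq:a} gives $a_\delta\le K-|\delta|\xi_0+4\beta L\delta^2$. The right side is at most $K$ on $[\delta_-,0]$, which proves \eqref{eq:claim}. At $\delta_-$ it equals $K-\ell$. Thus \eqref{eq:girs2} gives
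\begin{equation}\label{eq:endminus}
\E[g(X^{\delta_-});\Omega_-]\le e^{K-\ell}\pi(g)\le\tfrac14 .
\end{equation}

\subsubsection*{Forward paths}
Work on $\Omega_+$ with $\delta\in[0,1]$. If $\delta\ge D/L$, then $b_\delta\le(1-\delta)L\le K$. Otherwise let $u=(1-\delta)/(1+(\beta-1)\delta)\in[0,1]$. Then $u\beta\delta=(1-u)(1-\delta)$, so the energy terms in \eqref{eq:b} and \eqref{eq:a} cancel in the convex combination:
\[
\min(a_\delta,b_\delta)\le ua_\delta+(1-u)b_\delta\le K+\frac{\beta\delta(D-\delta L)}{1+(\beta-1)\delta}+u\delta\xi_0 .
\]
By \eqref{eq:qL},
\[
q(1+(\beta-1)\delta)-\beta\delta(D-\delta L)=\big(\delta\sqrt{\beta L}-\sqrt q\big)^2\ge0,
\]
so the fraction is at most $q$. Next, $u\delta\le\min(1/\beta,D/L)$, and hence
\[
u\delta\xi_0\le4\sqrt\ell\,\min\big(\sqrt{L/\beta},\,D\sqrt{\beta/L}\big)\le12\sqrt{\ell q}.
\]
The last step is immediate if $L/\beta\le q$. If $L/\beta>q$, it holds because \eqref{eq:qL} gives $D\le3\sqrt{Lq/\beta}$. This proves \eqref{eq:claim}. The endpoint $X^1=W_1$ is standard Gaussian, so
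\begin{equation}\label{eq:endplus}
\E[g(X^{\delta_+});\Omega_+]\le\gamma(g)\le\tfrac14 .
\end{equation}

\subsubsection*{Summing along the paths}
Since $g(X)=1$ almost surely and $\PP(\Omega_+\cup\Omega_-)\ge3/4$, the bounds \eqref{eq:endminus} and \eqref{eq:endplus} give
\[
\tfrac14\le\sum_\pm\E\big[\,|g(X)-g(X^{\delta_\pm})|;\Omega_\pm\big].
\]
On $\Omega_\pm$ the corresponding path has length at most $\sqrt{8(L+\ell)}$. Divide it into $J=\lceil2\sqrt{8\beta d(L+\ell)}\rceil$ equal steps, each of length at most $\sigma/2$. By \eqref{eq:cong} and \eqref{eq:claim}, for $0\le j\le J$,
\[
\E\big[\Gamma(X^{j\delta_\pm/J});\Omega_\pm\big]\le6e^K\Psi(K)\cE_R(g).
\]
Lemma~\ref{lem:local} and the Cauchy--Schwarz inequality now give $\frac14\le40J\,(6e^K\Psi(K)\cE_R(g))^{1/2}$, which is the assertion. \qed

\section{Convergence of the two-stage sampler}\label{app:upper}
\subsection{Preparations}
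Let $N=2\beta ds/\varepsilon>2$ for the original $s$, so that $\tau=N^{-C_0}$. From now on $s,q,D$ have the values of Section~\ref{sec:scheme}. In particular $\ell\le q\le D\le4s$ and $s\le C_0N$. The letter $\Lambda$ denotes a factor, changing from line to line, that is at most $(C_0N)^C$ with $C$ independent of $C_0$. Choosing $C_0$ large makes each product $\Lambda\tau$ below smaller than any prescribed universal multiple of $\varepsilon$.

Put $\eta=\nu(\log r>D)$. We may assume $\eta\le1-\varepsilon$, since otherwise the error bound is trivial. Define
\[
G=\{x:\ \log r(x)\le D,\ |x|^2\le4(d+D+\ell)\}.
\]
Since $\gamma(e^{|x|^2/4})=2^{d/2}$, the complement of the ball has Gaussian measure at most $\tau e^{-D}$. Hence
\begin{equation}\label{eq:G}
\nu(G^c)\le\eta+\tau,\qquad \nu(G)\ge\varepsilon/2,\qquad \gamma(G^c)\le2\tau .
\end{equation}

\begin{lemma}\label{lem:Z}
We have $e^{-H}\lambda_0\le Z\le\lambda_0$.
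\end{lemma}
\begin{proof}
Let $V=-\log(\nu/(\beta^{d/2}\varphi(0)))=\frac12|x|^2+\frac d2\log\beta-\log r$. Integrating the bound $\nu(x+z)\ge\nu(x)\exp(-\langle\nabla V(x),z\rangle-\beta|z|^2/2)$ over $z$ gives
\begin{equation}\label{eq:grad}
|\nabla V(x)|^2\le2\beta V(x).
\end{equation}
By Taylor's theorem, $0\le V(0)\le2V(x)+\beta|x|^2$ for every $x$. By \eqref{eq:G} some $x\in G$ has $r(x)\ge\varepsilon/2$, and this point gives $V(0)\le H$. Finally, $Z=\lambda_0e^{V(0)-H}$.
\end{proof}

In the next three lemmas $\lambda\ge Z$ is fixed. Then $\pi\ge\gamma/2$ and $\log(\dd\pi/\dd\gamma)\le D$ on $G$, so Theorem~\ref{thm:exp} applies to subsets of $G$. Write
\[
\bar P_t=\frac1t\sum_{i=0}^{t-1}P^i,\qquad T(K)=\lceil\tau^{-4}\Psi(K)\rceil .
\]
We have $q_{s-q}=q$, so $T=T(s-q)$. Since $K+q_K\le s$ for $0\le K\le s-q$,
\begin{equation}\label{eq:n}
e^KT(K)\le2\tau^3n\qquad(0\le K\le s-q).
\end{equation}

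\subsection{Smoothing by the chain}
We first show that the chain spreads any initial law.
\begin{lemma}\label{lem:flat}
For $0\le K\le s$ and every probability measure $\mu$,
\[
\big(\mu\bar P_{T(K)}-16e^K\pi\big)_+(G)\le\Lambda\tau .
\]
\end{lemma}
\begin{proof}
By convexity it suffices to take $\mu=\delta_x$. Write
\begin{equation}\label{eq:k}
P(z,\dd y)=\varrho(z)\delta_z(\dd y)+k(z,y)\pi(\dd y).
\end{equation}
Lemma~\ref{lem:local} gives $\varrho\le0.93$, and $\pi\ge\gamma/2$ gives $k(z,y)\le(\beta d)^{d/2}e^{|y|^2/2}$. Now $P^t(x,\cdot)=\varrho(x)^t\delta_x+h_t\pi$, where
\[
h_0=0,\qquad h_{t+1}=Ph_t+\varrho(x)^tk(x,\cdot).
\]
Since $h_{t+1}(y)\le0.93h_t(y)+\sup_zk(z,y)$, we have $\log h_t\le\Lambda$ on $G$ for all $t$.

Fix a level $u\ge8e^K$ with $\log u\le\Lambda$. Let $\Phi(0)=0$, $\Phi'=\min(\cdot,u)$ and $g_t=\min(h_t/u,1)$. As $\Phi'$ is increasing and $1$-Lipschitz,
\[
\Phi(a)-\Phi(b)-\Phi'(b)(a-b)\ge\tfrac12(\Phi'(a)-\Phi'(b))^2 .
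\]
Take $a=h_t(y)$ and $b=Ph_t(z)$, and integrate against $\pi(\dd z)P(z,\dd y)$. The linear term vanishes. For fixed $z$, the mean square on the right is at least the variance of $ug_t$ under $P(z,\cdot)$. Since the spectrum of $P$ lies in $[0,1]$,
\[
\pi(\Phi(h_t))-\pi(\Phi(Ph_t))\ge\tfrac{u^2}2\langle g_t,(I-P^2)g_t\rangle_\pi\ge\tfrac{u^2}2\cE(g_t).
\]
Also $\pi(\Phi(h_{t+1}))\le\pi(\Phi(Ph_t))+u\varrho(x)^t(1-\varrho(x))$. Summing over $t$ gives $\sum_t\cE(g_t)\le2/u$.

Let $A_t=G\cap\{h_t\ge u\}$. Then $\pi(A_t)\le\pi(g_t)\le1/u$ and $\gamma(g_t)\le1/4$. If $\pi(A_t)\ge4\tau/u$, Theorem~\ref{thm:exp} applies to $A_t$ and $g_t$, with $K\le-\log\pi(A_t)\le\Lambda$. Since $\Psi$ decreases, in all cases
\[
u\,\pi(A_t)\le4\tau+\Lambda\Psi(K)\,u\,\cE(g_t).
\]
The average of the right side over $t<T(K)$ is at most $5\tau$. Finally,
\[
(h_t-16e^K)_+\le\sum_u u\,\mathbf 1_{\{h_t\ge u\}},
\]
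where $u$ runs over the powers of two that are at least $8e^K$. At most $\Lambda$ of them contribute on $G$. The atom at $x$ has average mass at most $15/T(K)\le\tau$.
\end{proof}

A long run from the Gaussian has almost constant density on $G$.
\begin{lemma}\label{lem:const}
Let $\Pi$ be a finite product of kernels $\bar P_t$, at least one of which has $t\ge T(0)$. There is $c\ge1$ such that $\|\gamma\Pi-c\pi\|_G\le9\tau$. Moreover,
\[
\alpha\nu(G)-9\tau\le\gamma\Pi(w)\le\alpha .
\]
\end{lemma}
\begin{proof}
Let $h_0=\dd\gamma/\dd\pi\le2$. Then $\gamma\Pi=h\pi$ with $h=\Pi h_0\in[0,2]$. Put $c=\gamma(h)=\langle h_0,\Pi h_0\rangle_\pi$. The operator $\Pi$ is positive semidefinite and fixes constants, so $c\ge1$. The spectral theorem gives $\cE(h)\le\pi(h_0^2)/T(0)\le2/T(0)$. By \eqref{eq:dir}, $\Var_\gamma(h)\le16\tau^4$.

Let $g=\min(|h-c|/\tau,1)$ and $A=G\cap\{|h-c|\ge\tau\}$. Then $\gamma(g)\le4\tau\le1/4$ and $\cE_R(g)\le8\tau^2/\Psi(0)$. If $\pi(A)\ge4\tau$, Theorem~\ref{thm:exp} would give $\cE_R(g)\ge\tau/(\Lambda\Psi(0))$, a contradiction. Thus $\pi(A)<4\tau$ and $\int_G|h-c|\,\dd\pi\le9\tau$.

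The lower bound on $\gamma\Pi(w)$ follows from $w\pi=\alpha\nu$. The upper bound follows from $\gamma\Pi(1-w)=(1-\alpha)c\ge1-\alpha$.
\end{proof}

\subsection{Monte Carlo approximation error}
The states of a batch are strongly dependent. We control their empirical measure by passing through all time scales from $T$ to $T(0)$.
\begin{lemma}\label{lem:mc}
Let $\tilde\mu$ be the empirical measure of the $M$ rounded points obtained from one batch. There is a deterministic $c\ge1$ such that $\E\|\tilde\mu\bar P_T-c\pi\|_G\le\Lambda\tau$.
\end{lemma}
\begin{proof}
For $0\le j\le J=\lceil s-q\rceil$ put
\[
K_j=(s-q-j)_+,\qquad T_j=T(K_j),\qquad \Pi_j=\bar P_{T_0}\cdots\bar P_{T_j}.
\]
These kernels commute, and $\Pi_0=\bar P_T$. By Lemma~\ref{lem:flat}, the restriction of $\Pi_j(x,\cdot)$ to $G$ equals $k_j(x,\cdot)\pi$ plus a nonnegative remainder of mass at most $\Lambda\tau$, where
\begin{equation}\label{eq:kj}
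0\le k_j\le16e^{K_j},\qquad \|k_j(x,\cdot)\|_{L^2(\pi)}^2\le16e^{K_j}.
\end{equation}

\emph{Consecutive scales.} Let $\hat\mu_1$ be the empirical measure of one trajectory. Continue that trajectory beyond time $n-1$ for the analysis. For $j<J$ and $1\le t<T_{j+1}$, the measure $\hat\mu_1(I-P^t)\Pi_j$ differs from
\[
\frac1n\sum_{i<n}\big[\Pi_j(X_{i+t},\cdot)-P^t\Pi_j(X_i,\cdot)\big]
\]
by boundary terms of total mass at most $2t/n$. Replacing $\Pi_j$ by $k_j\pi$ changes this sum by at most $\Lambda\tau$ on $G$. The summands then have densities
\[
\Delta_i=k_j(X_{i+t},\cdot)-\E[k_j(X_{i+t},\cdot)\mid X_0,\dots,X_i].
\]
They satisfy $\E\langle\Delta_i,\Delta_{i'}\rangle_\pi=0$ when $|i-i'|\ge t$. By \eqref{eq:kj}, \eqref{eq:n} and $K_j\le K_{j+1}+1$,
\[
\E\Big\|\frac1n\sum_{i<n}\Delta_i\Big\|_{L^1(\pi)}\le\Big(\frac{32\,T_{j+1}e^{K_j}}{n}\Big)^{1/2}\le\tau .
\]
Average over $t$ and over the $m$ trajectories, and sum over the $J\le\Lambda$ scales. This gives
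\[
\E\|\hat\mu\Pi_0-\hat\mu\Pi_J\|_G\le\Lambda\tau .
\]

\emph{The last scale.} The trajectories are independent, $\E\hat\mu=\gamma\bar P_n$ and $K_J=0$. By \eqref{eq:kj},
\[
\E\|(\hat\mu-\gamma\bar P_n)\Pi_J\|_G\le4/\sqrt m+\Lambda\tau\le\Lambda\tau .
\]
Lemma~\ref{lem:const} provides $c\ge1$ with $\|\gamma\bar P_n\Pi_J-c\pi\|_G\le9\tau$.

\emph{Subsampling.} Let $\mu'$ be the empirical measure of the $M$ points before truncation and rounding. Given the batch they are independent with law $\hat\mu$, so
\[
\E\|(\mu'-\hat\mu)\Pi_0\|_G\le(16e^{s-q}/M)^{1/2}+\Lambda\tau\le\Lambda\tau .
\]

\emph{Rounding.} A step of $P$ increases the expected norm by at most $\sqrt d$. Hence $\E|X_i|\le\sqrt d\,n$ for $i<n$, and each point is replaced by $0$ with probability at most $\tau$.

Apply \eqref{eq:grad} with $\pi$ in place of $\nu$ and use $\pi\ge\gamma/2$. This gives $|\nabla\log\pi|\le\Lambda R_*$ on the ball of radius $R_*+1$. On that ball the acceptance probabilities, the weight $1-w=(1-\alpha)\varphi/\pi$, and the proposal law in total variation are all $\Lambda R_*$-Lipschitz in the starting point. So is $x\mapsto k(x,\cdot)\in L^1(\pi)$, with $k$ as in \eqref{eq:k}. Couple two chains so that their first moves agree whenever possible. For $x,x'$ in the ball this yields
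\[
\|P^t(x,\cdot)-P^t(x',\cdot)\|_\TV\le t\Lambda R_*|x-x'|+0.93^t .
\]
Rounding moves a point by at most $\sqrt d\,\tau/(TR_*)$. Averaging over $t<T$, we get $\E\|(\tilde\mu-\mu')\bar P_T\|_G\le\Lambda\tau$. Adding the four estimates completes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}, overall error}
\emph{Choice of $\lambda$.} The statistic $\hat\mu(w)$ has variance at most $1/m$. Outside an event of probability $\Lambda\tau$, every test in Algorithm~\ref{alg:train} is therefore within $\varepsilon/32$ of its mean $\gamma\bar P_n(w)$. Assume that this holds.

By Lemma~\ref{lem:Z} the first test has $\alpha\le1/2$. Whenever $\alpha\le1/2$, Lemma~\ref{lem:const} and \eqref{eq:G} place the mean in $[\alpha\varepsilon/2-9\tau,\alpha]$. Thus the loop stops if $\alpha\ge1/4$. If it continues, then $\alpha<1/4$, and halving $\lambda$ leaves $\alpha<2/5$. By Lemma~\ref{lem:Z} a test succeeds before the indices are exhausted, and then
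\[
\varepsilon/32\le\alpha\le1/2 .
\]
The final batch is independent of the tests, so we may condition on this $\lambda$.

\emph{Accuracy.} Given the stored string, a candidate $y$ in Algorithm~\ref{alg:gen} has law $\mu_*=\tilde\mu\bar P_T$. Let $\Delta=\|\mu_*-c\pi\|_G$, so that $\E\Delta\le\Lambda\tau$ by Lemma~\ref{lem:mc}. Using $c\ge1$ and \eqref{eq:G}, for every Borel set $E$,
\[
\mu_*(w\mathbf 1_E)\ge\alpha\nu(E\cap G)-\Delta,\qquad \mu_*(w)\le1-(1-\alpha)\gamma(G)+\Delta\le\alpha+2\tau+\Delta .
\]
Except with probability $\Lambda\tau$, we have $\Delta\le\varepsilon^2/128$. In that case $\mu_*(w)\ge\varepsilon^2/128$, so all attempts fail with probability at most $\Lambda\tau$. The law of an accepted candidate gives $E$ mass at least $\nu(E\cap G)-2(\tau+\Delta)/\alpha$. Altogether,
\[
\E\|\hat\nu-\nu\|_\TV\le\nu(G^c)+\Lambda\tau\le\eta+\varepsilon .
\]

\emph{Resources.} We have $S\le\Lambda mn\le\exp\{(\sqrt s+6\sqrt\ell)^2\}$ and $Q\le1+\lceil1/\tau\rceil T\le\exp\{(\sqrt q+6\sqrt\ell)^2\}$. A rounded point takes $\mathcal O(d(s+\ell))$ bits, so $B\le\Lambda M\le e^{s-q+3\ell}$. The initial replacement of $s,q$ increased their square roots by at most $\sqrt\ell$, did not increase $s-q$, and did not decrease $F_\beta(s,q)$. This proves the theorem for the original parameters. \qed

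\section{Lower bounds}\label{app:lower}
We prove Theorem~\ref{thm:lower}. The letters $a,b,c,n$ and $g$ have new meanings in this appendix. Put
\[
\vartheta=\frac{\min(\eta,1-\varepsilon)}{100},\qquad C_1=\frac{120}{\vartheta^2},\qquad \kappa=\frac{e^{q-s-2}}{\sqrt\beta},\qquad n=\Big\lceil\frac1{\vartheta\kappa}\Big\rceil .
\]
The assumption on $Q$ gives
\begin{equation}\label{eq:small}
(Q+1)\,ne^{-s}\le\vartheta/8 .
\end{equation}

\subsection{Hidden modes}
Let $a=\sqrt{2s}$ and $b=a+\sqrt{2q/\beta}$, and consider the concave function
\[
g(t)=q-s-2+\tfrac12t^2-\tfrac\beta2(t-b)^2 .
\]
It satisfies $g(a)=-2$ and $g(b)=F_\beta(s,q)-2$. Put $c=ag'(a)=2s+2\sqrt{\beta sq}$, so that $4\le c\le\sqrt d$. Draw $v_1,\dots,v_n$ independently and uniformly from the unit sphere, and define
\[
g_0(x)=\frac c2\Big(\frac{|x|^2}d-1\Big),\qquad g_i(x)=g(\langle x,v_i\rangle),\qquad \cC_i=\Big\{x:\ \langle x,v_i\rangle>\frac{a|x|}{\sqrt d}\Big\}.
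\]
For $i\ge1$ we have $e^{g_i}\gamma=\kappa\nu_i$. Here $\nu_i$ is the Gaussian law whose coordinate along $v_i$ is $N(b,1/\beta)$ and whose orthogonal part is an independent standard Gaussian. Also
\[
\gamma(e^{g_0})=e^{-c/2}(1-c/d)^{-d/2}\le e^{c^2/(2d)}\le2 .
\]
For a uniform unit vector $v$, a fixed unit vector $e$ and $0\le t<1$, the spherical cap bound \cite[Lemma~2.2]{Ball} states that $\PP(\langle v,e\rangle\ge t)\le\exp(-dt^2/2)$. Thus
\begin{equation}\label{eq:cap}
\PP(x\in\cC_i)\le e^{-s}\qquad\text{for every fixed }x .
\end{equation}
The background $g_0$ hides the $i$th mode everywhere outside its cone. Indeed, for $x\notin\cC_i$, concavity gives
\begin{equation}\label{eq:hide}
g_i(x)\le-2+c\big(|x|/\sqrt d-1\big)\le g_0(x)-2 .
\end{equation}

We combine these functions by a regularized maximum \cite[Chapter~I]{Dem}. Let $\zeta_0,\dots,\zeta_n$ be independent, with an even smooth density supported in $[-\frac12,\frac12]$, and set
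\[
f(x)=\E_\zeta\max_{0\le i\le n}\big(g_i(x)+\zeta_i\big),\qquad p=e^f\varphi,\qquad Z=\gamma(e^f),\qquad \nu=p/Z .
\]
Then $f$ is smooth and $\max_ig_i\le f\le\max_ig_i+\frac12$. Adding $(\beta-1)|x|^2/2$ makes every $g_i$ convex, and hence makes $f$ convex. So Condition~\ref{c1} holds. By \eqref{eq:hide}, $p$ is determined near $x$ by the pairs $(i,v_i)$ with $x\in\cC_i$.

\begin{lemma}\label{lem:inst}
With probability at least $1-\vartheta$, the target $\nu$ belongs to $\cT(d,\beta,D,\eta)$ and satisfies
\begin{equation}\label{eq:mass}
\nu\Big(\bigcup_{i\notin\cJ}\cC_i\Big)\ge1-32\vartheta-16|\cJ|/n\qquad\text{for every }\cJ\subset\{1,\dots,n\}.
\end{equation}
\end{lemma}
\begin{proof}
The median of a chi-squared law is below its mean. So with $\nu_i$-probability at least $1/4$, we have $\langle x,v_i\rangle\ge b$ and the orthogonal part of $x$ has squared norm at most $d$. Such a point lies in $\cC_i$, because
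\[
(b^2-a^2)d\ge4d\sqrt{s/\beta}>16s^2\ge a^2b^2 .
\]
Thus $\nu_i(\cC_i)\ge1/4$. By independence, \eqref{eq:cap} and \eqref{eq:small}, the overlap $n^{-1}\sum_i\nu_i(\bigcup_{j\ne i}\cC_j)$ has mean at most $\vartheta/8$. With probability at least $1-\vartheta$ it is at most $1/8$. On that event,
\[
Z\ge\kappa\sum_i\nu_i\Big(\cC_i\setminus\bigcup_{j\ne i}\cC_j\Big)\ge\frac{n\kappa}8\ge\frac1{8\vartheta}\ge1 .
\]
Outside $\bigcup_{i\notin\cJ}\cC_i$ we have $e^f\le2(e^{g_0}+\sum_{i\in\cJ}e^{g_i})$. That region has $\nu$-mass at most $2(2+\kappa|\cJ|)/Z$, which proves \eqref{eq:mass}.

Under $\nu_i$ write $\langle x,v_i\rangle=b+z/\sqrt\beta$, where $z$ is standard normal. If $z\le C_1$, then
\[
g_i(x)\le F_\beta(s,q)-2+bC_1/\sqrt\beta\le F_\beta\big(s,(\sqrt q+C_1)^2\big)-2\le D-2 .
\]
Hence $\nu_i(g_i>D-1)\le\vartheta$. On $\{f>D\}$ we have $e^f\le2(e^{g_0}+\sum_{i\ge1}e^{g_i}\mathbf 1_{\{g_i>D-1\}})$. Since $\log r=f-\log Z\le f$,
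\[
\nu(\log r>D)\le2(2+n\kappa\vartheta)/Z\le48\vartheta\le\eta .\qedhere
\]
\end{proof}
We call the target \emph{good} when the conclusions of Lemma~\ref{lem:inst} hold.

\subsection{Adaptive queries}
Give the sampler a stronger oracle, which at $x$ reveals all pairs $(i,v_i)$ with $x\in\cC_i$. We say that these indices are \emph{discovered}. This information determines $p$ and all its derivatives at $x$. Count each output of the generator as one more query, and enforce the query budgets on all targets.

Condition on the past queries, answers and internal randomness. The undiscovered $v_i$ are then independent and uniform on the sphere minus the caps excluded so far. During the first $e^s/2$ queries these caps have total measure at most $1/2$. Consequently:
\begin{quote}
$(*)$ During the first $e^s/2$ queries, given the past, the next query discovers each remaining index independently and with probability at most $2e^{-s}$.
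\end{quote}

\subsection*{Proof of Theorem~\ref{thm:lower}}
\emph{Training.} Suppose $S\le\vartheta e^s$, and let the generator read the whole training record. By \eqref{eq:small}, $(*)$ covers training and one call of the generator. Let $\cJ$ be the set discovered during training, and let $E=\bigcup_{i\notin\cJ}\cC_i$. Then $\E|\cJ|\le2\vartheta n$. An output in $E$ requires a new discovery, so
\[
\E\,\hat\nu(E)\le2(Q+1)ne^{-s}\le\vartheta .
\]
Here expectations include the random target. By Lemma~\ref{lem:inst},
\[
\varepsilon\ge\E\big[\nu(E)-\hat\nu(E);\ \nu\text{ good}\big]\ge(1-\vartheta)-32\vartheta-32\vartheta-\vartheta>\varepsilon,
\]
a contradiction. Hence $S>\vartheta e^s\ge e^s/C_1$.

\emph{Storage.} We guess the stored string and use it many times, as in multi-instance arguments against advice \cite{CGLQ}. Fix a string, independently of the target, and call the generator $n$ times with independent randomness. This makes at most $n(Q+1)\le e^s/2$ queries. Let $\mathcal N$ be the number of discovered indices. By $(*)$ and \eqref{eq:small},
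\[
\E e^{\mathcal N}\le\exp\big(4ne^{-s}\cdot n(Q+1)\big)\le e^{\vartheta n/2},\qquad\text{so}\qquad \PP(\mathcal N>\vartheta n)\le e^{-\vartheta n/2}.
\]

On the other hand, every good target has a string for which $\|\hat\nu-\nu\|_\TV\le\varepsilon$. Fix that target and that string. While previous outputs have met at most $\vartheta n$ cones, \eqref{eq:mass} shows that the next output meets a new cone with probability at least $1-48\vartheta-\varepsilon\ge52\vartheta$. The expected number of calls needed to meet more than $\vartheta n$ cones is therefore at most $(\vartheta n+1)/(52\vartheta)\le n/2$. Thus $\mathcal N>\vartheta n$ with probability at least $1/2$.

Summing over all strings and averaging over the target gives
\[
(1-\vartheta)/2\le2^Be^{-\vartheta n/2}.
\]
Since $\vartheta n\ge1/\kappa\ge7e^{s-q}$, we conclude that $B\ge\vartheta n/2-1\ge e^{s-q}$. \qed

\end{document}
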